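# The Critical Trajectory Length for Safe Policy Improvement with Baseline Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Policy Improvement with Baseline Bootstrapping (SPIBB) changes a baseline policy only on state-action pairs whose count in a dataset reaches a threshold. MCTS-SPIBB carries this rule to very large state spaces. We determine how long the trajectories must be for the rule to be safe in the worst case, when the dataset consists of $n$ independent baseline trajectories of fixed length $H\ge3$ from the initial state. A threshold independent of $n$ can guarantee an arbitrarily small loss if and only if $H$ is at least the number of states $|S|$. For shorter trajectories the published guarantees are false.

We then give an explicit critical length above which a threshold $\mathrm{poly}(|S|,|A|)\,\zeta^{-\kappa}$ guarantees loss $\zeta$, for each exponent $\kappa\ge2$. At fixed discount factor $\gamma$, this length is $|S|+\Theta(\min\{\ln n,|S|\})$, and it tends to $|S|/(1-\gamma^\kappa)$ as $n$ grows. For a fixed number of actions and $n$ superpolynomial in $|S|$, its excess over $|S|$ is asymptotically optimal, including the leading constant. This lower bound also holds for every algorithm that competes with the best policy allowed by the counts.

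## 1. Introduction

A policy learned from logged data should not perform worse than the policy it replaces. Safe Policy Improvement (SPI; Thomas et al., 2015; Petrik et al., 2016) asks for this property with high probability, up to an admissible loss $\zeta$. SPIBB (Laroche et al., 2019) pursues it with a simple rule: optimize in the maximum likelihood model, but keep the baseline probability of each state-action pair seen fewer than $N_\wedge$ times. Its published loss bound decreases as $N_\wedge^{-1/2}$ and involves neither the number nor the length of the trajectories.

Castellini et al. (2023) compute the SPIBB policy online with Monte Carlo Tree Search (MCTS). They deduce the safety of their algorithm, MCTS-SPIBB, from its convergence to SPIBB. This opens a regime in which the state space is much larger than a trajectory is long. Their SysAdmin experiments use 15-step trajectories on 128 states, and go on to instances with $2^{35}$ states. We ask how far safety extends into this regime.

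The difficulty is that a count certifies only one transition. The value of an action also depends on the bootstrapped actions that follow it, and these are recorded only if the trajectory continues. One might expect a few multiples of $1/(1-\gamma)$ steps to be enough. However, an improved policy can reach immediately a state that the baseline reaches only at the time limit. The relevant scale turns out to be the number of states.

We make four contributions, all for independent trajectories of a fixed length $H\ge3$: *i)* an example showing that, if $H<|S|$, every threshold up to order $\sqrt n$ can incur a constant loss; *ii)* a safety guarantee for $H\ge|S|$, with a polynomial threshold above an explicit critical length; *iii)* a lower bound showing that this length is asymptotically sharp for superpolynomial $n$; *iv)* a change to the counting rule that removes the requirement $H\ge|S|$.

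## 2. Related Work

This work connects three topics: guarantees for SPI, truncated data in offline reinforcement learning (RL), and hitting times of Markov chains.

**Safe Policy Improvement.** The bound of Laroche et al. (2019, Theorem 2) was tightened by Wienhöft et al. (2023) and by Engelen et al. (2026, Theorem 3.1). None of these statements restricts the length of the trajectories, and Theorem 5.1 shows that all of them need such a restriction. Scholl et al. (2022) found a different problem, namely that an assumption in the analysis of Soft-SPIBB can fail for every discount factor. Sharma et al. (2024) also restrict policy changes to frequently observed pairs, and plan in a semi-Markov model between them. To our knowledge, the trajectory length required by the SPIBB rule has not been determined before.

**Truncated data in offline RL.** The closest idea is the *edge-of-reach* problem of Sims et al. (2024). They observe that truncated model rollouts produce states that occur as targets of Bellman updates but are never updated themselves. Our simplest example contains such a state. We show that no fixed count threshold excludes the problem when $H<|S|$, and we find the length at which it disappears. Xiao et al. (2022) prove exponential lower bounds for learning a near-optimal policy from logged trajectories. Our benchmark is weaker, since it changes the baseline only on pairs that are already well sampled.

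**Hitting times.** Norris et al. (2017) prove that a chain with $|S|$ states first hits a given state at time $t$ with probability at most $|S|/t$. For reversible chains they improve this bound by conditioning on the loop erasure of the path, with a pure-birth chain as the extremal example. We borrow both that decomposition and that chain. Li et al. (2021) and Zhang et al. (2022) compare reaching probabilities at two horizons, with factors $|S|^{O(|S|)}$ and $|S|^2$, respectively. Our inequality (Lemma A.2) needs no reversibility and has an additive term, whose exponent determines the critical length.

## 3. Background

We fix the notation and the properties of SPIBB and MCTS-SPIBB used below.

### 3.1. Markov Decision Processes

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite Markov Decision Process (MDP) with initial state $s_0$, $|A|\ge2$ and $\gamma\in(0,1)$. Rewards $R(s,a)\in[-1,1]$ are known and transitions $T$ are unknown. We write $V_{\max}=1/(1-\gamma)$, and $\rho(\pi,M)$ for the expected discounted return of a stationary policy $\pi$ from $s_0$.

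An *instance* is an MDP together with a known baseline policy $\pi_0$. The dataset $\mathcal D$ consists of $n$ independent trajectories of $\pi_0$ from $s_0$. Each records the transitions made at times $0,\dots,H-1$, where $H\ge3$.

### 3.2. Safe Policy Improvement with Baseline Bootstrapping

Let $N_{\mathcal D}(s,a)$ be the number of recorded executions of $(s,a)$. Given a threshold $N_\wedge\ge1$, define
$$\mathcal B=\{(s,a):N_{\mathcal D}(s,a)<N_\wedge\},\qquad \Pi_0=\{\pi:\pi(s,a)=\pi_0(s,a)\text{ on }\mathcal B\}.$$
Pairs in $\mathcal B$ are *bootstrapped*. The model $M^{\mathcal D}$ uses the empirical transitions $T^{\mathcal D}$ on observed pairs. On unobserved pairs we allow any *completion* by sub-probability vectors, including pessimistic and data-dependent ones.

Let $V^*_{\mathcal D}$ and $Q^*_{\mathcal D}$ be the optimal values over $\Pi_0$ in $M^{\mathcal D}$. SPIBB returns a policy of $\Pi_0$ that attains $V^*_{\mathcal D}$ in every state. A policy $\pi$ is

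- *$\zeta$-safe* if $\rho(\pi,M)\ge\rho(\pi_0,M)-\zeta$;
- *$\zeta$-competitive* if $\rho(\pi,M)\ge\max_{\pi'\in\Pi_0}\rho(\pi',M)-\zeta$.

The second property implies the first. Theorem 2 of Laroche et al. (2019) implies that SPIBB is $\zeta$-safe with probability $1-\delta$ for
$$\zeta=\frac{4V_{\max}}{1-\gamma}\sqrt{\frac{2}{N_\wedge}\ln\frac{2|S||A|2^{|S|}}{\delta}}.\tag{1}$$

### 3.3. Monte Carlo Tree Search

MCTS-SPIBB runs a new search in $M^{\mathcal D}$ at each visited state. Averaged over the randomness of the search, it defines a stationary policy in $\Pi_0$. To cover finite simulation budgets, we call $\pi\in\Pi_0$

- *$\xi$-greedy* if $\sum_a\pi(s,a)Q^*_{\mathcal D}(s,a)\ge V^*_{\mathcal D}(s)-\xi$ for all $s$;
- *half-greedy* if, in every state, it puts at least half of the non-bootstrapped probability on the non-bootstrapped actions with the largest $Q^*_{\mathcal D}$.

SPIBB is $0$-greedy and half-greedy. A planner that converges to SPIBB, as Castellini et al. (2023, Section 5) conclude for MCTS-SPIBB, is eventually half-greedy and $\xi$-greedy for any $\xi>0$. We use no other property of the search.

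## 4. Method

We first explain the idea behind the lower bounds and then define the instances.

### 4.1. Delayed Decisions: Overview

The baseline usually reaches a decision state $x$ along a slow corridor, and occasionally through a shortcut. In $x$ it occasionally tries a harmful action whose outcome appears $j$ steps later. The shortcut and the harmful action both pass the threshold. However, the harmful action collects its count from corridor trajectories, which end before the outcome appears. The improved policy combines the two actions and loses order $\gamma^j$.

If $H$ is below $|S|$, the corridor can be deterministic. Otherwise it must contain loops, and some trajectories arrive early. The question is then how fast the arrival probability can grow just before the time limit. If it grows by a factor $\gamma^{-\kappa}$ per step, the harmful action can be counted about $\gamma^{-\kappa j}\approx\zeta^{-\kappa}$ times while its outcome is seen only once. Larger datasets reach further into the lower tail of the arrival time, where the growth is faster.

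### 4.2. Delayed Decisions: Construction

The MDP $M(k,j,q)$ has parameters $k,j\ge1$ and $q\in[0,1)$. It has $k+j+4$ states, to which unreachable states may be added.

| State | Action | Baseline probability | Next state | Reward |
|---|---|---|---|---|
| $s_0$ | $a_1$ | $1-\eta$ | $c_1$ | $0$ |
| $s_0$ | $a_2$ | $\eta$ | $x$ | $0$ |
| $c_i$, $i\le k$ | $a_1$ | $1$ | $c_i$ with probability $q$, otherwise $c_{i+1}$ | $0$ |
| $x=c_{k+1}$ | $a_1$ | $1-\eta'$ | $o$ | $0$ |
| $x$ | $a_2$ | $\eta'$ | $y_1$ | $0$ |
| $y_i$, $i<j$ | $a_1$ | $1$ | $y_{i+1}$ | $0$ |
| $y_j$ | $a_1$ | $1$ | $o$ or $b$, each with probability $1/2$ | $\gamma/4$ |
| $o$ | $a_1$ | $1$ | $o$ | $0$ |
| $b$ | $a_1$ | $1$ | $b$ | $-1$ |

Every unlisted action behaves like $a_1$ and has baseline probability zero. The companion MDP $M'$ differs only in that $y_j$ always leads to $o$.

## 5. Theoretical Analysis

The analysis consists of three theorems, with complete proofs in Appendix A. Given $|S|,|A|,\gamma,n,H$, we say that $N_\wedge$ *fails at level $\zeta$* if both of the following hold.

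- **(F1)** On some instance, with probability at least $1/6$, no half-greedy policy is $\zeta$-safe, whatever the completion.
- **(F2)** Every algorithm, on some instance, returns with probability at least $1/9$ a policy that is not $\zeta$-competitive.

Property (F1) concerns SPIBB and the planners that approximate it. Property (F2) says that the data cannot support optimization over $\Pi_0$ by any method.

The first theorem treats trajectories shorter than the number of states.

**Theorem 5.1.** *(a) If $H\le|S|-3$ and $n\ge1024N_\wedge^2$, then $N_\wedge$ fails at level $\gamma^3/22$. On the event in (F1), SPIBB loses at least $\gamma^3V_{\max}/5$ against the baseline.*

*(b) If $H<|S|$ and $n\ge1024\max\{N_\wedge,V_{\max}\}^2$, then (F1) holds with $\zeta=\gamma^3/50$.*

*Proof. (Sketch)* A deterministic corridor delivers the baseline to $x$ at the last recorded step. With constant probability, the outcome of the harmful action is seen exactly once and is favorable. Appendix A.1 gives the full proof. ∎

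Since (1) tends to zero as $N_\wedge$ grows, it is false for these datasets. The same holds for its refinements cited in Section 2.

We now define the critical length. Fix $\kappa\ge2$, put $\lambda=\gamma^\kappa$, and let
$$\Psi(d)=d\ln\lambda-|S|\ln\Big(1-\frac{(1-\lambda)d}{\lambda|S|}\Big),\qquad 0\le d<\frac{\lambda|S|}{1-\lambda},\tag{2}$$
with $\Psi(d)=\infty$ for larger $d$. We have $\Psi(0)=0$ and
$$\Psi'(d)\ge\sigma:=1/\lambda-1+\ln\lambda>0,$$
and $\Psi$ diverges at the right endpoint. The *critical length* is
$$H_\kappa=|S|+\Delta,\qquad\text{where }\Psi(\Delta)=\ln n.$$

Note that $\Psi(d)/|S|$ depends only on $d/|S|$ and $\lambda$. For fixed $\gamma$ and $\kappa$, it follows that $\Delta=\Theta(\min\{\ln n,|S|\})$ and
$$H_\kappa=|S|+(1+o(1))\frac{\ln n}{\sigma}\ \ \text{ if }\frac{\ln n}{|S|}\to0,\qquad H_\kappa=(1-o(1))\frac{|S|}{1-\gamma^\kappa}\ \ \text{ if }\frac{\ln n}{|S|}\to\infty.$$

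The second theorem shows that this length suffices. Let $\iota=\ln(4|S|^2|A|^2/\delta)$, with $\delta\in(0,1)$.

**Theorem 5.2.** *Let $\kappa\ge2$. Suppose that $H\ge H_\kappa$, or that $H\ge|S|$ and $\gamma^\kappa\le1/(2|S|+1)$. On every instance, with probability at least $1-\delta$ and for every completion, all $\xi$-greedy policies are $\zeta$-competitive with*
$$\zeta=V_{\max}\,\xi+34\,V_{\max}^5|S||A|\left(\frac{|S|(|S|+\iota)}{N_\wedge}\right)^{1/\kappa}.$$

*Proof. (Sketch)* A hitting-time inequality bounds the probability that a pair is first executed just after the time limit. It follows that a large count at one pair forces large counts at the pairs that tend to follow it. These counts control the model error along every policy of $\Pi_0$. Appendix A.2 gives the full proof. ∎

The third theorem shows that no fixed fraction of $\Delta$ can be removed without increasing the exponent.

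**Theorem 5.3.** *For every $\gamma\in(0,1)$, $\kappa\ge2$ and $\epsilon\in(0,1)$ there are $c,\zeta_0>0$ with the following property. If $H\le|S|+(1-\epsilon)\Delta$ and $e^{-c\Delta}\le\zeta\le\zeta_0$, then every threshold $N_\wedge\le\zeta^{-\kappa-c}$ fails at level $\zeta$.*

*Proof. (Sketch)* Almost all states are placed in the corridor. The delay is negative binomial, and $\Psi$ is the exponent of its lower tail at the point where the tail grows by a factor $1/\lambda$ per step. Appendix A.3 gives the full proof. ∎

**Corollary 5.4.** *Fix $\gamma$, $|A|$ and $\delta<1/9$. Call a threshold $\zeta$-sufficient if SPIBB is $\zeta$-safe with probability at least $1-\delta$ on every instance.*

1. *A $\zeta$-sufficient threshold independent of $n$ exists for every $\zeta>0$ if and only if $H\ge|S|$.*
2. *Fix $\kappa\ge2$ and $\epsilon\in(0,1)$, and let $|S|\to\infty$ with $\ln n/\ln|S|\to\infty$. If $H\ge H_\kappa$, some threshold $\mathrm{poly}(|S|)\,\zeta^{-\kappa}$ is $\zeta$-sufficient for all $\zeta\in(0,1)$. If $H\le|S|+(1-\epsilon)\Delta$, no threshold of this form is, and no algorithm is $\zeta$-competitive with probability $1-\delta$ for all $\zeta$ and all instances at such a threshold.*
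3. *Let $H=\lceil\theta|S|\rceil$ with $\theta>1$ fixed. The least $\kappa\ge2$ for which some threshold $\mathrm{poly}(|S|)\,\zeta^{-\kappa}$ is $\zeta$-sufficient for all $|S|$, $n$ and $\zeta\in(0,1)$ is*
$$\max\Big\{2,\ \frac{\ln(1-1/\theta)}{\ln\gamma}\Big\}.$$

*Proof.* Part 1 follows from Theorem 5.1(b) and the second case of Theorem 5.2, with $\kappa$ large.

For part 2, use Theorem 5.2, and use Theorem 5.3 with $\zeta=e^{-c\Delta}$. The factor $\zeta^{-c}=e^{c^2\Delta}$ is superpolynomial because $\Delta/\ln|S|\to\infty$.

For part 3, if $\theta\ge1/(1-\gamma^\kappa)$, then $H\ge H_\kappa$ for all $n$. Otherwise the negative statement of part 2 applies, for a small $\epsilon$, when $\ln n/|S|\to\infty$. ∎

In particular, the usual exponent 2 holds uniformly in $n$ exactly when $\theta\ge1/(1-\gamma^2)$.

## 6. Consequences for MCTS-SPIBB

**Failure probability.** The constant $1/6$ in (F1) covers every completion. If unobserved pairs terminate the episode or self-loop, failure can be almost certain. Take $M(H-2,1,0)$ with $\eta=\eta'=n^{-2/3}$ and any fixed $N_\wedge$. With probability tending to one, both actions in $s_0$ and $x$ pass the threshold and no transition from $y_1$ is recorded. The model then gives $y_1$ a positive value, and SPIBB loses at least $\gamma^3V_{\max}/5$ by (3) below. Additional simulations only bring MCTS-SPIBB closer to this policy.

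**A remedy.** It is enough to ignore the last steps of each trajectory when counting.

**Proposition 6.1.** *Let $h=\lceil\ln n/(2\ln(1/\gamma))\rceil<H$. Define $\mathcal B$, and hence $\Pi_0$, from the executions at times $t<H-h$ only, and keep all transitions in $M^{\mathcal D}$. Then the conclusion of Theorem 5.2 holds with $\kappa=2$, with no condition relating $H$ to $|S|$.*

The proof is at the end of Appendix A.2. The tree search is unchanged, since only its bootstrapped sets differ. The price is a smaller class $\Pi_0$, and (F2) shows that the original class cannot be kept.

## 7. Conclusion

With fixed-length trajectories and a threshold independent of $n$, the SPIBB rule can guarantee an arbitrarily small loss exactly when $H\ge|S|$. Beyond that point, equation (2) gives the trade-off between trajectory length, dataset size and the exponent of the threshold. These are worst-case results, and they do not say that the benchmarks of Castellini et al. (2023) are unsafe. We have not optimized the polynomial factor in Theorem 5.2, and Theorem 5.3 exceeds every such factor only when $n$ is superpolynomial in $|S|$.

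## A. Proofs

### A.1. The Construction and Theorem 5.1

Let $X$ be the number of self-loops made while crossing the corridor of $M(k,j,q)$, so that
$$\Pr(X=t)=\binom{k+t-1}{t}(1-q)^kq^t.$$
Let $F(t)=\Pr(X\le t)$ and $d=H-k-j-2$. A corridor trajectory reaches $x$ at time $1+k+X$, so its action in $x$ is recorded if and only if $X\le d+j$. If that action is $a_2$, the transition from $y_j$ is recorded if and only if $X\le d$.

**Lemma A.1.** *Let $k+j+4\le|S|$, $H\ge j+2$ and $K\ge16N_\wedge$. If $F(d)\le K/n$ and $F(d+j)\ge4K^2/n$, then $N_\wedge$ fails at level $\gamma^{j+2}/22$. On the event in (F1), SPIBB loses at least $\gamma^{j+2}V_{\max}/5$.*

*Proof.* The hypotheses give $n\ge4K^2$. Set
$$\eta=\frac Kn\le\frac12,\qquad \eta'=\frac1{K+n(1-\eta)F(d)}\in\Big[\frac1{2K},\frac1K\Big].$$
Let $\mathcal E$ be the event that:

1. exactly one transition from $y_j$ is recorded, and it leads to $o$;
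2. at least $N_\wedge$ trajectories execute $(s_0,a_2)$ and then $(x,a_1)$;
3. at least $N_\wedge$ trajectories execute $(s_0,a_1)$ and later $(x,a_2)$.

A trajectory records a transition from $y_j$ with probability $\eta'(\eta+(1-\eta)F(d))=1/n$. Condition 1 thus has probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. The counts in conditions 2 and 3 are binomial, with means
$$K(1-\eta')\ge15N_\wedge\qquad\text{and}\qquad n(1-\eta)\eta'F(d+j)\ge K.$$
By the Chernoff bound, each is below $N_\wedge$ with probability at most $\exp(-\frac{15}2(\frac{14}{15})^2)<0.002$. Hence $\Pr(\mathcal E)>1/6$.

For any policy $\pi$, define
$$\omega(\pi)=\big[\pi(s_0,a_2)+(1-\pi(s_0,a_2))\,\mathbb E\gamma^{k+X}\big]\,\pi(x,a_2)\in[0,1].$$
The discounted probability of reaching $y_j$ is $\gamma^{j+1}\omega(\pi)$. Therefore
$$\rho(\pi,M)=-\omega(\pi)\gamma^{j+2}\Big(\frac{V_{\max}}2-\frac14\Big),\qquad\rho(\pi,M')=\frac{\omega(\pi)\gamma^{j+2}}4.\tag{3}$$
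The factor in parentheses is at least $V_{\max}/4$, and $\omega(\pi_0)\le\eta'\le1/16$.

*Property (F1).* On $\mathcal E$, actions $a_1$ and $a_2$ are non-bootstrapped in both $s_0$ and $x$. Every pair in the table other than $(b,a_1)$ has been observed, and no recorded transition leads to $b$. Thus policies of $\Pi_0$ never reach an unobserved pair in $M^{\mathcal D}$, and the completion is irrelevant.

In $M^{\mathcal D}$, the state $y_j$ has value $\gamma/4>0$, the state $o$ has value zero, and the corridor strictly delays the arrival at $x$. So $a_2$ is the unique best non-bootstrapped action in both $s_0$ and $x$. Half-greedy policies therefore have $\omega\ge1/4$, and SPIBB has $\omega=1$. By (3), their losses are at least $\frac3{64}\gamma^{j+2}V_{\max}$ and $\frac{15}{64}\gamma^{j+2}V_{\max}$, respectively.

*Property (F2).* Consider any algorithm, possibly randomized. Under $M$, let $p_1$ be the probability that $\mathcal E$ holds and the output has $\omega\ge1/2$. Let $p_2=\Pr(\mathcal E)-p_1$.

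An output with $\omega\ge1/2$ loses at least $\frac7{64}\gamma^{j+2}$ against $\pi_0$ in $M$. On $\mathcal E$, an output with $\omega<1/2$ loses more than $\gamma^{j+2}/8$ against the best policy of $\Pi_0$ in $M'$. Each dataset in $\mathcal E$ is exactly twice as likely under $M'$ as under $M$. So the algorithm fails on one of the two instances with probability at least $\max\{p_1,2p_2\}\ge1/9$. ∎

**Proof of Theorem 5.1.** (a) Apply Lemma A.1 with $k=H-2$, $j=1$, $q=0$ and $K=16N_\wedge$. Here $d=-1$, $F(-1)=0$ and $F(0)=1$.

(b) Use the same $k,j,q$, with $K=16\max\{N_\wedge,V_{\max}\}$, $\eta=K/n$ and $\eta'=1/K$. Delete $o$ and $b$, which leaves $H+1$ states. Redirect the transitions into $o$ to $c_1$, and the transition into $b$ to $y_1$. Set $R(x,a_2)=\gamma/2+\gamma^2/8$ and $R(y_1,\cdot)=-1/2$, and set all other rewards to zero.

No trajectory can return to $x$ before time $H$. Replace condition 1 of $\mathcal E$ by the condition that exactly one trajectory records a transition from $y_1$, and that its first such transition leads to $c_1$. The probability of $\mathcal E$ is unchanged. On $\mathcal E$, every pair reachable under $\Pi_0$ is observed.

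One execution of $(x,a_2)$, together with the stay in $y_1$ that follows, is worth $\gamma^2/8$ in $M^{\mathcal D}$. In the true MDP it is worth
$$\frac\gamma2+\frac{\gamma^2}8-\frac{\gamma/2}{1-\gamma/2}\le-\frac{\gamma^2}8.$$
The return of a policy is this amount times its expected discounted number of executions of $(x,a_2)$.

In $M^{\mathcal D}$ we have $V^*_{\mathcal D}(x)>0$, and playing $a_1$ in $s_0$ or $x$ only postpones this value. Hence $a_2$ is again uniquely best in both states. The discounted number of executions is at least $\gamma/4$ for a half-greedy policy, and at most $\eta'\gamma V_{\max}\le\gamma/16$ for the baseline. The loss is at least $3\gamma^3/128>\gamma^3/50$. ∎

### A.2. Theorem 5.2

We begin with the hitting-time inequality.

**Lemma A.2.** *Let $Q$ be a nonnegative matrix indexed by $S$, and let $f\ge0$ be a vector with $Q\mathbf 1+f\le\mathbf 1$. Let $\tau\in\{1,2,\dots,\infty\}$ satisfy $\Pr(\tau=t)=(Q^{t-1}f)(s_0)$. For $H\ge|S|$ and $\lambda\in(0,1)$, with $\Psi$ as in (2),*
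$$\mathbb E\big[\lambda^{\tau-H};\,H<\tau<\infty\big]\le\frac{2|S|\lambda}{1-\lambda}\Pr(\tau\le H)+e^{-\Psi(H-|S|)}.$$
*If $\lambda\le1/(2|S|+1)$, the last term can be omitted.*

*Proof.* **Loop erasure.** Cut a path from $v_1=s_0$ at its last visit to $v_1$, call the next state $v_2$, and repeat. This decomposes the path uniquely into a self-avoiding path $v=(v_1,\dots,v_\ell)$ and, at each $v_i$, a closed walk avoiding $v_1,\dots,v_{i-1}$.

Let $Q_i$ be $Q$ with $v_1,\dots,v_{i-1}$ deleted. The generating function of the closed walks at $v_i$ is
$$G_i(r)=(I-rQ_i)^{-1}(v_i,v_i)=\frac1{1-\phi_i(r)},$$
where $\phi_i$ generates first returns and has nonnegative coefficients. Thus
$$\sum_t\Pr(\tau=t)r^t=\sum_v C_v\,r^\ell\prod_{i=1}^\ell G_i(r),\qquad C_v=f(v_\ell)\prod_{i<\ell}Q(v_i,v_{i+1}).$$

If $C_v>0$, every $G_i(1)$ is finite, because the left side is at most one. The law of $\tau$ on finite values is therefore a mixture, of total weight at most one, of laws of variables $\ell+Y$. Here $\ell\le|S|$, and $Y\ge0$ has generating function $G(r)=\prod_iG_i(r)/G_i(1)$. It suffices to prove the inequality for each component.

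**A recursion.** By Cramer's rule, $\prod_iG_i(r)=\det(I-rQ_{\ell+1})/\det(I-rQ)$. Taking logarithmic derivatives gives
$$\frac{rG'(r)}{G(r)}=\sum_{m\ge1}\beta_mr^m,\qquad\beta_m=\operatorname{tr}Q^m-\operatorname{tr}Q_{\ell+1}^m\in[0,|S|].$$
Consequently $p(t)=\Pr(Y=t)$ satisfies
$$t\,p(t)=\sum_{m=1}^t\beta_m\,p(t-m).\tag{4}$$
Put
$$d=H-\ell\ge0,\qquad\mu=\sum_{m\ge1}\beta_m\lambda^m,\qquad W=\sum_{t>d}\lambda^{t-d}p(t).$$
We bound $W$ in two cases.

**Case $\mu\le d+1/2$.** Multiply (4) by $\lambda^{t-d}$ and sum over $t>d$. On the right, the coefficient of $p(s)$ is $\mu\lambda^{s-d}$ if $s>d$, and at most $|S|\lambda/(1-\lambda)$ if $s\le d$. Hence
$$(d+1)W\le\mu W+\frac{|S|\lambda}{1-\lambda}\Pr(Y\le d).$$
Since $d+1-\mu\ge1/2$, this bounds $W$ by the first term of the lemma. If $\lambda\le1/(2|S|+1)$, then $\mu\le|S|\lambda/(1-\lambda)\le1/2$, so this case always applies.

**Case $\mu>d+1/2$.** Write $\mu=\sum_i\mu_i$, where $\mu_i=\lambda\phi_i'(\lambda)/(1-\phi_i(\lambda))$. By convexity of $\phi_i$,
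$$0<\frac{G_i(\lambda)}{G_i(1)}=\frac{1-\phi_i(1)}{1-\phi_i(\lambda)}\le1-\frac{1-\lambda}\lambda\,\mu_i.$$
The inequality of arithmetic and geometric means, together with $\mu>d$, gives
$$W\le\lambda^{-d}G(\lambda)\le\lambda^{-d}\Big(1-\frac{(1-\lambda)d}{\lambda\ell}\Big)^\ell=\lambda^{-H}\Big(1-\frac{(1-\lambda)H}\ell\Big)^\ell,$$
where both bases are positive. The last expression increases with $\ell$, and at $\ell=|S|$ it equals $e^{-\Psi(H-|S|)}$. ∎

We next show that counts propagate. Write $V=V_{\max}$ and $\lambda=\gamma^\kappa$. Let $(w_t)_{t\ge0}$ be the chain of state-action pairs under $\pi_0$, with transition matrix $P$. For pairs $z,w$, define
$$\tau_w=1+\min\{t\ge0:w_t=w\},\qquad g(z,w)=\mathbb E[\gamma^{\tau_w-1}\mid w_0=z],$$
with $\gamma^\infty=0$.

**Lemma A.3.** *Under the hypotheses of Theorem 5.2, with probability at least $1-3|S||A|e^{-\iota}$, all pairs $z,w$ satisfy*
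$$N_{\mathcal D}(w)+\iota\ge\frac{N_{\mathcal D}(z)\,(\gamma g(z,w))^\kappa}{35|S|V^2}.$$

*Proof.* We use two standard bounds. Consider a fixed number of adapted variables $Y_i\in[0,1]$ with conditional means $m_i$, and let $\alpha\in(0,1]$. Each of the inequalities
$$\sum Y_i\ge(1-\alpha/2)\sum m_i-\iota/\alpha,\qquad\sum Y_i\le2\sum m_i+\iota\tag{5}$$
holds with probability at least $1-e^{-\iota}$. They follow from Markov's inequality and $\mathbb E[e^{tY_i}\mid\text{past}]\le\exp((e^t-1)m_i)$, with $t=-\alpha$ and $t=1$.

Fix $w$ and let $v(z)=\mathbb E[\lambda^{\tau_w-1}\mid w_0=z]\in[0,1]$. Then $v\le\mathbf 1_w+\lambda Pv$, and $v(z)\ge g(z,w)^\kappa$ by Jensen's inequality. For the analysis, extend each trajectory $i$ by a baseline action at time $H$. Put
$$U=\sum_i\sum_{t<H}v(w^i_t),\qquad U'=\sum_i\sum_{t<H}(Pv)(w^i_t),\qquad E=\sum_iv(w^i_H).$$

Let $\alpha=1-\lambda\ge1/V$. The first bound in (5), applied to the variables $v(w^i_{t+1})$, and the inequality for $v$ give
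$$(1-\alpha/2)U'-\iota/\alpha\le U+E,\qquad U\le N_{\mathcal D}(w)+(1-\alpha)U'.$$
Together these imply $\frac\alpha2U'\le N_{\mathcal D}(w)+E+\iota/\alpha$, and hence
$$U\le3V^2(N_{\mathcal D}(w)+\iota)+2VE.\tag{6}$$

It remains to bound $E$. Let $p_w=\Pr(\tau_w\le H)$ for a trajectory from $s_0$. Lemma A.2 applies to $\tau_w$, with
$$Q(s,s')=\sum_{a:(s,a)\ne w}\pi_0(s,a)T(s,a,s')$$
and with $f(s)$ the probability of executing $w$ in state $s$. By the hypotheses, its additive term is at most $1/n$ or absent. By the Markov property,
$$\mathbb E\,v(w_H)\le p_w+\lambda^{-1}\mathbb E[\lambda^{\tau_w-H};H<\tau_w<\infty]\le3|S|Vp_w+\frac1{n\lambda}.\tag{7}$$

The first bound in (5) with $\alpha=1$, applied to the indicators that a trajectory records $w$, gives $np_w\le2(N_{\mathcal D}(w)+\iota)$. The second bound in (5), together with (7), then gives
$$E\le12|S|V(N_{\mathcal D}(w)+\iota)+2/\lambda+\iota\le15|S|V(N_{\mathcal D}(w)+\iota)/\lambda.$$
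By (6), $U\le35|S|V^2(N_{\mathcal D}(w)+\iota)/\lambda$. On the other hand, $U\ge N_{\mathcal D}(z)g(z,w)^\kappa$ for every $z$. A union bound over the three events for each $w$ completes the proof. ∎

**Proof of Theorem 5.2.** *Transition errors.* Generate the data by drawing in advance, for each pair $w$, an infinite i.i.d. sequence of successors. Let $\hat T_i(w)$ be the empirical law of the first $i$ of them. For $m,\varepsilon>0$,
$$\Pr\big(\exists i\ge m:\|\hat T_i(w)-T(w)\|_1\ge\varepsilon\big)\le2^{|S|}e^{-m\varepsilon^2/2}.\tag{8}$$
Indeed, fix a function $S\to\{-1,1\}$ and let $Z_i$ be its centered sum over the first $i$ successors. By Hoeffding's lemma, $\exp(\varepsilon Z_i-i\varepsilon^2/2)$ is a supermartingale. The maximal inequality and a union bound over the functions give (8).

For $g(z,w)>0$, define the deterministic number
$$m(z,w)=\frac{N_\wedge(\gamma g(z,w))^\kappa}{70|S|V^2}.$$
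For each such $(z,w)$, apply (8) with $m=m(z,w)$ and $\varepsilon=\sqrt{2(|S|+\iota)/m}$. These bounds and Lemma A.3 hold together with probability at least $1-4|S|^2|A|^2e^{-\iota}=1-\delta$. We work on this event.

Let $e(w)=\|T^{\mathcal D}(w)-T(w)\|_1\le2$, and let $z\notin\mathcal B$. If $m\ge|S|+\iota$, Lemma A.3 gives $N_{\mathcal D}(w)\ge2m-\iota\ge m$. Since $\kappa\ge2$, it follows that
$$e(w)\le2\big((|S|+\iota)/m\big)^{1/\kappa}.$$
If $m<|S|+\iota$, this bound is trivial. Substituting the value of $m$, we obtain, for all $z\notin\mathcal B$ and all $w$,
$$\gamma\,g(z,w)\,e(w)\le\varepsilon_0:=17V\Big(\frac{|S|(|S|+\iota)}{N_\wedge}\Big)^{1/\kappa}.\tag{9}$$

*Value errors.* Let $\nu^\pi_z(w)$ be the expected discounted number of executions of $w$ in $M$ when starting with $z$ and following $\pi$. Let $\pi\in\Pi_0$ and $z\notin\mathcal B$. Split each path from $z$ to $w$ at its last non-bootstrapped pair. The remaining part has the same probability under $\pi$ and $\pi_0$. Hence
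$$\nu^\pi_z(w)\le\sum_{z'\notin\mathcal B}\nu^\pi_z(z')\,\nu^{\pi_0}_{z'}(w)\le V\sum_{z'\notin\mathcal B}\nu^\pi_z(z')\,g(z',w).$$
Subtract the Bellman equations of $\pi$ in the two models. Using (9) and $\sum_{z'}\nu^\pi_z(z')=V$, we get
$$|Q^\pi_{M^{\mathcal D}}(z)-Q^\pi_M(z)|\le\gamma V\sum_w\nu^\pi_z(w)\,e(w)\le\varepsilon_1:=V^3|S||A|\,\varepsilon_0.$$

*Policy loss.* The constraint defining $\Pi_0$ acts separately in each state. So some $\pi^*\in\Pi_0$ is optimal over $\Pi_0$ in every state of $M$. Let $V^*$ and $Q^*$ be its values. Maximizing over $\pi\in\Pi_0$ in the last display gives $|Q^*_{\mathcal D}-Q^*|\le\varepsilon_1$ outside $\mathcal B$.

A $\xi$-greedy policy $\pi$ agrees with $\pi^*$ on $\mathcal B$. Therefore, in every state,
$$V^*(s)-\sum_a\pi(s,a)Q^*(s,a)=\sum_a\big(\pi^*(s,a)-\pi(s,a)\big)Q^*(s,a)\le\xi+2\varepsilon_1.$$
Summing with discounts along a trajectory of $\pi$ and taking expectations gives $V^*(s_0)-\rho(\pi,M)\le V(\xi+2\varepsilon_1)$, which is the stated bound. ∎

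**Proof of Proposition 6.1.** Take $\lambda=\gamma^2$. In the proof of Lemma A.3, restrict $U$ and $U'$ to times $t<H-h$, and let $E=\sum_iv(w^i_{H-h})$. From time $H-h$, the next execution of $w$ is either recorded or at least $h$ steps away. Thus
$$\mathbb E\,v(w_{H-h})\le p_w+\lambda^h\le p_w+1/n.$$
This replaces (7), which was the only use of the hypotheses on $H$. Lemma A.3 now holds with the restricted count of $z$ in place of $N_{\mathcal D}(z)$. The proof of Theorem 5.2 applies unchanged. ∎

### A.3. Theorem 5.3

**Constants.** Let
$$u_0=\gamma^{-\kappa},\qquad u=\gamma^{-\kappa-2c},\qquad\epsilon'=\min\Big\{\frac\epsilon4,\ \frac{\sigma\epsilon}{8\ln u_0}\Big\}.$$
Choose $c>0$ so small that
$$\frac{(u-u_0)+(u+1)c/\ln(1/\gamma)}{u_0-1}\le\frac{\epsilon'}2,\qquad c(\kappa+c)\le\frac{\sigma\epsilon}8.\tag{10}$$
The hypothesis on $\zeta$ implies $\Delta\ge\ln(1/\zeta_0)/c$. By taking $\zeta_0$ small, we may therefore assume that $\zeta$ is as small, and $\Delta$ as large, as needed in terms of $\gamma,\kappa,\epsilon$.

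Let $K=16\zeta^{-\kappa-c}\ge16N_\wedge$, and let $j$ be the largest integer with $\gamma^{j+2}/22\ge\zeta$. Then
$$1\le j\le\frac{c\Delta}{\ln(1/\gamma)},\qquad u^j\ge\Big(\frac{\gamma^3}{22\zeta}\Big)^{\kappa+2c}\ge4K,\qquad\ln K\le\frac{\sigma\epsilon\Delta}4.\tag{11}$$

Suppose first that $H\le|S|-3$. Since $\ln n=\Psi(\Delta)\ge\sigma\Delta$, we have $n\ge K^4\ge1024N_\wedge^2$, and Theorem 5.1(a) applies.

From now on, let $H\ge|S|-2$. Put $k=|S|-j-4$, so that
$$0\le d=H-k-j-2=H-|S|+2\le(1-3\epsilon/4)\Delta.$$
Define $L=(u-1)d+uj$ and $d'=(L+j+4)/(u_0-1)$. By (10) and (11),
$$0\le d'-d=\frac{(u-u_0)d+(u+1)j+4}{u_0-1}\le\epsilon'\Delta.$$
Hence $d'\le(1-\epsilon/2)\Delta<|S|/(u_0-1)$. This gives $L+j+4<|S|$, that is, $k>L>0$.

**The lower tail.** Consider the corridor with self-loop probability
$$q_0=\frac{u(d+j)}{k+d},\qquad\text{so that}\qquad1-q_0=\frac{k-L}{k+d}>0.$$
The event $X\le d$ occurs whenever exactly $d$ of the first $k+d$ independent trials are self-loops. Stirling's formula (see Norris et al., 2017, Proposition 3.2) gives
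$$\binom{k+d}d\ge\frac{(k+d)^{k+d}}{3\sqrt{d+1}\;k^kd^d},$$
with $0^0=1$. Therefore, at $q=q_0$,
$$F(d)\ge\binom{k+d}dq_0^d(1-q_0)^k\ge\frac{u_0^d\,(1-L/k)^k}{3\sqrt{d+1}}.$$

Since $k\le|S|$, we have
$$(1-L/k)^k\ge\Big(\frac{k-L}{|S|}\Big)^{|S|}=u_0^{-d'}e^{-\Psi(d')}.$$
Moreover,
$$\Psi(d')\le\ln n-\frac{\sigma\epsilon\Delta}2,\qquad(d'-d)\ln u_0\le\frac{\sigma\epsilon\Delta}8,\qquad3\sqrt{d+1}\le e^{\sigma\epsilon\Delta/8}.$$
Combining these bounds with (11) gives $F(d)\ge e^{\sigma\epsilon\Delta/4}/n\ge K/n$.

The value $F(d)$ is continuous in $q$ and tends to zero as $q\to1$. We can thus choose $q\in[q_0,1)$ with $F(d)=K/n$.

**Growth before the time limit.** For $0\le t<d+j$,
$$\frac{\Pr(X=t+1)}{\Pr(X=t)}=q\,\frac{k+t}{t+1}\ge q_0\,\frac{k+d+j-1}{d+j}\ge u.$$
It follows that
$$F(d+j)\ge\sum_{t=0}^d\Pr(X=t+j)\ge u^jF(d)\ge4K^2/n.$$
Finally, $k+j+4=|S|$ and $H=d+k+j+2\ge j+2$. By Lemma A.1, $N_\wedge$ fails at level $\gamma^{j+2}/22\ge\zeta$, and hence at level $\zeta$. ∎
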